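# Asynchronous Pipelined Backpropagation Optimizes Overparameterized ReLU Networks with Nearly Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that asynchronous pipelined backpropagation drives the training loss of a polynomially wide $L$-layer ReLU network to zero at a linear rate, without weight stashing or delay compensation. The result also holds on analog hardware with strongly asymmetric devices, which answers a question left open by Wu et al. [19]. The pipeline delays the first layer by $L-1$ steps. Standard delay analyses therefore divide the step size by $L$, which cancels the gain in throughput. We show that for $n$ inputs with separation $\phi$ it suffices to divide by $O(1/\phi+\log L+L/n)$. The proof starts from the semi gradient Lipschitzness property that Deng, Kamani and Mahdavi [4] introduced for Local SGD. We use it to reduce the algorithm to a linear delay equation, and then show that the pipeline's pattern of delays keeps this equation stable at large step sizes.

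## 1 Introduction

Pipeline parallelism places the layers of a network on different devices and streams samples through them. In an *asynchronous* pipeline, each layer updates its weights as soon as a backward signal arrives [14, 22, 11]. All $L$ devices stay busy, but the forward pass reads a different version of the weights at each layer. Unless old versions are stored, which is called weight stashing, the backward pass reads yet another version. The resulting update is in general not a gradient of the loss at any point. The setting matters especially for analog in-memory accelerators, where copying weights is expensive and inaccurate. Analog devices also bias the update, because they respond differently to increments and decrements.

Wu et al. [19] analyze this algorithm for smooth activations, up to an error floor caused by the hardware. Their Remark 3 leaves the extension to overparameterized ReLU networks open.

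There are three obstacles. First, the effect of staleness is usually bounded through Lipschitz continuity of the gradient, which ReLU networks lack. Second, the hardware bias can be as large as the update itself. Third, gradient descent with a uniform delay $\tau$ needs a step size of order $1/\tau$ even on a quadratic [22]. When convergence is linear, such a reduction removes the whole benefit of pipelining. We therefore ask *whether an asynchronous pipeline can optimize deep ReLU networks, and whether it is faster than using no pipeline at all*.

**Contributions.** We answer both parts affirmatively for networks of polynomial width $m$.

- For any bounded delays, the loss converges linearly to zero. The devices may be nonlinear, asymmetric, partly dead, or able to move in only one direction (Theorem 1).
- For the actual pipeline schedule, the step size can be within a factor $O(1/\phi+\log L+L/n)$ of the delay-free one. For constant $\phi$ and $n\ge L$, this improves the running-time bound of unpipelined training by a factor of order $L/\log L$ (Theorem 2).
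- If weights can only change by pulses as large as the weights themselves, the same rates hold down to loss $m^{-1/20}$ (Theorem 3).

The technical starting point is the **semi gradient Lipschitzness** of [4]. Near initialization, the gradients of a ReLU network at two models differ by a Lipschitz term plus a small multiple of the square root of the loss. The Lipschitz term comes from the change in the residual, and the offset comes from the change in the forward and backward signals. We observe that this separation survives when every layer and every pass uses its own version of the weights. Only the staleness of the residual then matters, and it can be computed to leading order.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_n=\|x\|/\sqrt n$ for $x\in\mathbb R^n$. The product $\circ$ and the absolute value of a matrix are entrywise. The vectors $e_i$ are the standard basis, and $\mathbf 1$ is the all-ones vector. Positive absolute constants $c,C$ may change from line to line.

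## 2 Related Work

**Delayed and pipelined SGD.** Sharp rates for delayed SGD on smooth objectives are given in [2, 16]. Their step sizes are inversely proportional to the delay. Huo et al. [8] study layerwise delayed gradients. Ilin and Richtárik [9] give a nonconvex guarantee for a randomized abstraction of PipeDream with weight stashing. PipeMare [22] and Kosson et al. [11] study stability on quadratics and propose corrections for the delay. Generating functions were applied to delayed SGD in [2]. The principle that a convex distribution of delays is stable at every gain goes back to Levin and Nohel [12].

**Analog training.** On general objectives, analog SGD has an error floor caused by asymmetry [20] and by the finite pulse size [13]. Known remedies add auxiliary arrays and calibrate or track a symmetric point of each device [5, 20, 13, 21]. We analyze the unmodified algorithm.

**Convergence theory of neural networks.** Global convergence of sequential SGD on wide deep ReLU networks was proved in [1, 24], and extended to Local SGD in [4]. We use the architecture and the sparse-perturbation technique of [1], and reprove the estimates we need. The limiting kernel comes from [3, 10]. Its behavior at large depth was studied in [6, 7].

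## 3 Problem Setup

Given samples $(x_i,y_i)\in\mathbb R^d\times[-1,1]$ for $i\in[n]$, we minimize
$$\mathcal L(W)=\frac1{2n}\sum_{i=1}^n\big(f(W;x_i)-y_i\big)^2 .$$

**Deep ReLU network.** With $\sigma(z)=\max(z,0)$, let
$$h_0=\sigma(Ax),\qquad g_l=W_lh_{l-1},\qquad h_l=\sigma(g_l),\qquad f(W;x)=v^\top h_L .$$
The entries of $A\in\mathbb R^{m\times d}$ and $W_l(0)\in\mathbb R^{m\times m}$ are $\mathcal N(0,2/m)$, and those of $v$ are $\mathcal N(0,1)$, all independent. As in [1], we train $W=(W_1,\dots,W_L)$ and keep $A$ and $v$ fixed.

**Device model.** Following [20], each weight $w$ has its own response functions $q^+,q^-$. A requested change $u$ is realized as $q^+(\sqrt m\,w)u$ if $u\ge0$, and as $q^-(\sqrt m\,w)u$ otherwise. Let $F_l(W_l)$ and $G_l(W_l)$ be the matrices of the values $(q^++q^-)/2$ and $(q^+-q^-)/2$. Digital hardware has $q^\pm\equiv1$.

**Algorithm description.** The forward delays $\tau_l(t)\le\tau$ and the backward delays $\tau_l'(t)$ are nonnegative integers fixed in advance. We put $W(t)=W(0)$ for $t<0$.

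> **Algorithm 1: Backpropagation with stale weights.** For $t=0,1,\dots$:
>
> 1. Draw $i_t$ uniformly from $[n]$ and set $\hat h_0=\sigma(Ax_{i_t})$.
> 2. *Forward:* $\hat g_l=W_l(t-\tau_l(t))\hat h_{l-1}$, $\ \hat h_l=\sigma(\hat g_l)$, $\ \hat D_l=\operatorname{diag}(1[\hat g_l>0])$.
> 3. *Residual:* $\rho_t=v^\top\hat h_L-y_{i_t}$.
> 4. *Backward:* $\hat b_L=\hat D_Lv$, $\ \hat b_l=\hat D_lW_{l+1}(t-\tau'_{l+1}(t))^\top\hat b_{l+1}$.
> 5. *Update:* with $U_l(t)=-\eta\rho_t\hat b_l\hat h_{l-1}^\top$, set
> $$W_l(t+1)=W_l(t)+F_l(W_l(t))\circ U_l(t)+G_l(W_l(t))\circ|U_l(t)| .$$

The **pipeline schedule** is $\tau_l(t)=L-l$. With $\tau_l'=0$ this is the algorithm of [19], and with $\tau_l'=\tau_l$ it is PipeDream [14]. A clock cycle is one forward or backward operation of a layer. The pipeline performs $T$ iterations in $2T+O(L)$ cycles, whereas unpipelined training takes $2LT$.

## 4 Main Results

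We make the separation assumption of [4] and one assumption on the hardware.

**Assumption 1.** For all $i\ne j$, $\|x_i\|=1$ and $\|x_i-x_j\|\ge\phi$, where $0<\phi\le1$.

**Assumption 2.** Each $q^\pm$ maps $\mathbb R$ to $[0,\Lambda]$ and is $\Lambda$-Lipschitz. The pairs $(q^+,q^-)$ may be random, and are independent of each other and of the initialization. Each pair satisfies $\mathbb E[q^+(X)+q^-(X)]=2$ for an independent $X\sim\mathcal N(0,2)$.

For identically distributed devices, the last condition only normalizes the step size. The assumption covers the linear devices of [19], clipped at saturation. It also allows any fixed fraction of randomly dead devices, and devices with $q^-\equiv0$.

Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ for $\theta\in[0,\pi]$. For a pair $(i,j)$, define angles by $\cos\theta_0=\kappa(x_i^\top x_j)$ and $\cos\theta_{k+1}=\kappa(\cos\theta_k)$. The tangent kernel of layer $l$, and its average over layers, are
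$$\Theta^l_{ij}=\cos\theta_{l-1}\prod_{k=l-1}^{L-1}\Big(1-\frac{\theta_k}\pi\Big),\qquad \Theta=\frac1L\sum_{l=1}^L\Theta^l .$$
Put $\lambda=\lambda_{\min}(\Theta)\le1$. Lemma 4 shows that
$$\lambda\ge c\min\{1,\ L^2\phi^2/\log(2n)\}.\tag{1}$$

We write the step size as $\eta=2\gamma/(mL)$. In the wide limit without delay, $\gamma=1$ fits the current sample in one step. For a failure probability $\delta\in(0,1)$, let
$$N=2+n+L+\tau+\Lambda+1/\phi+1/\gamma+1/\delta .$$
Throughout, $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Arbitrary delays).** *Under Assumptions 1 and 2, let $\gamma\le c/(1+\tau)$ and $m\ge N^{C_0}$. With probability at least $1-\delta$, for all $t\ge0$,*
$$\mathcal L(W(t))\le\frac C\delta\Big(\frac n{\gamma\lambda}\Big)^4\exp\Big(-\frac{\gamma\lambda t}{2n}\Big)\mathcal L(W(0)).\tag{2}$$

The proof is in Appendix A. No condition is placed on the backward delays, and device asymmetry affects only the required width. For the pipeline, however, Theorem 1 requires $\gamma=O(1/L)$ and yields no speedup. The next theorem removes this restriction.

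**Theorem 2 (Pipeline schedule).** *Under Assumptions 1 and 2, let $\tau_l(t)=L-l$ and*
$$\gamma\le\frac c\Gamma,\qquad \Gamma=\frac1\phi+\log(2L)+\frac Ln .$$
*If $m\ge N^{C_0}$, then with probability at least $1-\delta$, (2) holds for all $t\ge0$.*

The proof is in Appendix B. With $\gamma=c/\Gamma$, the pipeline reduces the loss by a factor $\epsilon$ in
$$O\Big(\frac{n\Gamma}\lambda\log\frac{n\Gamma}{\lambda\delta\epsilon}\Big)$$
cycles. Without pipelining, Theorem 1 gives the leading factor $nL/\lambda$. If $\phi$ is constant and $\sqrt{\log n}\le L\le n$, then $\lambda=\Omega(1)$ and the pipeline needs $O(n\log(2L)\log(2n/\delta\epsilon))$ cycles. A single unpipelined pass over the data already takes $2nL$.

Physical devices change in discrete pulses. In the **pulsed variant** of Algorithm 1, each entry of $U_l(t)$ is first rounded to one of its two neighboring multiples of $\Delta/\sqrt m$, independently and without bias. For $\Delta=1$, one pulse is comparable to a typical weight.

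**Theorem 3 (Coarse pulses).** *In the setting of Theorem 1 or Theorem 2, let $0<\Delta\le\Lambda$ and $m\ge(N+T)^{C_0}$. With probability at least $1-\delta$, the pulsed variant satisfies (2) at $t=T$ with an additional term $m^{-1/20}$ on the right.*

The proof is in Appendix C.

**Comparison to related bounds on pipelined training.** The guarantee of [19] has iteration complexity $O(\epsilon^{-2}+\epsilon^{-1})$ up to an error floor, and assumes smooth activations and linear devices. It does not require overparameterization. In the overparameterized ReLU setting posed there, we obtain zero loss, logarithmic dependence on $1/\epsilon$, and general devices. To our knowledge, Theorem 2 is also new for digital hardware.

**Comparison to related bounds on analog training.** The error floors of [20, 13] concern general objectives. The existence of an interpolating solution does not by itself remove them.

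For example, take least squares in $w\in\mathbb R^2$ with features $(1+\beta,-1)$ and $(-1,1+\beta)$, zero labels, and $q^\pm\equiv1\pm\beta$, where $0<\beta<1$. A step with residual $\rho$ changes $w_1+w_2$ by
$$-\eta\beta\rho+\eta\beta(2+\beta)|\rho|\ge0 .$$
The two residuals sum to $\beta(w_1+w_2)$. If this sum starts positive, the loss stays bounded away from zero for every step-size schedule. Theorem 1 therefore relies on a further cancellation that occurs in wide networks.

## 5 Overview of Proof Techniques

We write $\tilde O(x)$ for a quantity bounded in absolute value by $(N\log m)^Cx$, where $C$ does not depend on $C_0$. Let $J_{i,l}=\nabla_{W_l}f(W(0);x_i)$, which has Frobenius norm of order $\sqrt m$. Put
$$\omega=m^{-1/5},\qquad \mathcal B=\{W:\ \|W_l-W_l(0)\|\le\omega\text{ for all }l\}.$$

### 5.1 Main Technique

**Semi-Lipschitzness for mixed versions.** Suppose the forward and backward passes use any two elements of $\mathcal B$. Then $\hat b_l\hat h_{l-1}^\top$ equals $J_{i_t,l}$ up to relative error $\tilde O(m^{-1/16})$. As in [4], the resulting error in the update is proportional to the residual, so it does not create an error floor.

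**Cancellation of asymmetry.** To leading order, the bias changes the prediction at $x_j$ by $\eta|\rho_t|\langle J_{j,l},G_l\circ|J_{i_t,l}|\rangle$. This inner product is an odd function of the output weights $v$. It concentrates at zero whatever $G_l$ is.

**Stability of the pipeline delays.** Off the diagonal, $\Theta^l_{ij}$ is close to $(l/L)^3$. The dominant part of the kernel therefore acts on the *mean* residual, and gives delay $j$ a weight proportional to $(1-j/L)^3$. This profile is convex and decreasing, and its Fourier transform has positive real part. The mean residual is consequently stable even when $\gamma L$ is large.

### 5.2 Sketch of the Proof

Let $r_t\in\mathbb R^n$ be the residual vector of $W(t)$. Let $\hat r_t$ be the residual vector of the weights used in the $t$-th forward pass. The updates missing from layer $l$ in that pass are described by
$$s_{t,l}=\sum_{t'=t-\tau_l(t)}^{t-1}\rho_{t'}e_{i_{t'}},$$
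where terms with negative time are zero.

**Step 1: Reduction to a delay equation.** While the iterates remain in $\mathcal B$,
$$r_{t+1}=r_t-\gamma\rho_t\Theta e_{i_t}+\xi_t,\qquad \hat r_t=r_t+\frac\gamma L\sum_l\Theta^ls_{t,l}+\chi_t,\qquad \rho_t=(\hat r_t)_{i_t},\tag{3}$$
with errors
$$\|\xi_t\|_\infty\le\alpha|\rho_t|+\zeta,\qquad \|\chi_t\|_\infty\le\alpha\sum_{t'=t-\tau}^{t-1}|\rho_{t'}|+\zeta .\tag{4}$$
Here $\alpha=\tilde O(m^{-1/16})$, and $\zeta=0$ unless pulses are used.

**Step 2: Linear convergence of the residual.** An energy argument controls (3) when $\gamma\tau$ is small. For the pipeline, we apply it after projecting out the mean residual. We bound the mean separately through its generating function.

**Step 3: Boundedness of the iterates.** Linear convergence gives $\sum_t|\rho_t|=\tilde O(1)$. Without pulses, the weights then move by only $\tilde O(m^{-1/2})$ and never leave $\mathcal B$.

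## 6 Discussion and Future Works

We have shown that uncorrected asynchronous pipelines train wide deep ReLU networks, with nearly linear speedup on well-separated data. The results concern the kernel regime, with scalar output and fixed outer layers. The exponent $C_0$ is large and has not been optimized. We report no experiments.

**Other architectures.** Theorem 2 depends on how the kernel is distributed across layers. Residual networks and transformers have different profiles, and for language models the PipeDream schedule has been observed to degrade with pipeline depth [23]. Layerwise step sizes might be chosen to produce a stable profile.

**Further hardware effects.** We assume exact matrix-vector products and independent rounding across devices. Read noise and correlated row and column pulses remain to be analyzed.

## Appendix A. Proof of Theorem 1 (Arbitrary Delays)

Call an event *likely* if it fails with probability at most $e^{-c\log^2m}$. We take unions of polynomially many such failures, so their total probability is below $\delta/4$. Since $C_0$ is chosen last, each quantity $\tilde O(m^{-\beta})$ below, with $\beta>0$ fixed, is as small as we wish. We use the standard Hoeffding, Bernstein and Chernoff inequalities [18].

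Quantities without hats, primes or time arguments refer to initialization. We omit the sample index when only one sample is involved. Let $D_l=\operatorname{diag}(1[g_l>0])$, and for $k<l$ put
$$Q_{l,k}=W_lD_{l-1}W_{l-1}\cdots D_{k+1}W_{k+1}.$$
The backward signals are $u_L=v$, $b_l=D_lu_l$, and $u_l=W_{l+1}^\top b_{l+1}=Q_{L,l}^\top D_Lv$ for $l<L$. Thus $J_l=b_lh_{l-1}^\top$. Set $m'=\lfloor m^{7/8}\rfloor$.

### A.1 Proof of Technical Lemmas

**Lemma 1 (Initialization).** *It is likely that the following hold for all samples and layers.*

*(a) $\|h_l\|=1+\tilde O(m^{-1/2})$ and $\|h_l\|_\infty=\tilde O(m^{-1/2})$. At most $m'/4$ entries of $g_l$ have absolute value below $m^{-5/8}/8$.*

*(b) $\|Q_{l,k}\|=\tilde O(1)$, and every $m'\times m'$ submatrix of $Q_{l,k}$ has norm $\tilde O(m^{-1/16})$.*

*(c) $\|u_l\|_\infty=\tilde O(1)$ and $f(W(0);x_i)=\tilde O(1)$.*

*(d) $\langle h_{i,l-1},h_{j,l-1}\rangle\langle b_{i,l},b_{j,l}\rangle=\frac m2\Theta^l_{ij}+\tilde O(m^{3/4})$.*

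*Proof.* (a) Condition on the layers before $l$, and let $\vartheta$ be the angle between $h_{i,l-1}$ and $h_{j,l-1}$. The rows of $W_l$ are independent, so it is likely that
$$\frac{\langle h_{i,l},h_{j,l}\rangle}{\|h_{i,l-1}\|\|h_{j,l-1}\|}=\kappa(\cos\vartheta)+\tilde O(m^{-1/2}),\qquad \frac2m\operatorname{tr}(D_{i,l}D_{j,l})=1-\frac\vartheta\pi+\tilde O(m^{-1/2}).$$
The first formula also applies to the layer $A$. Taking $i=j$ gives the norms. Since $\kappa$ is 1-Lipschitz, errors in the cosines add across layers. Since $\arccos$ is $\frac12$-Hölder, we obtain
$$\langle h_{i,l},h_{j,l}\rangle=\cos\theta_l+\tilde O(m^{-1/2}),\qquad \frac2m\operatorname{tr}(D_{i,l}D_{j,l})=1-\frac{\theta_{l-1}}\pi+\tilde O(m^{-1/4}).\tag{5}$$
The entries of $g_l$ are conditionally independent $\mathcal N(0,2\|h_{l-1}\|^2/m)$. This gives the sup-norm bound. Each entry is below the stated threshold with probability at most $m^{-1/8}/8$, and Chernoff's inequality gives the count.

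(b) Let $z$ be determined by the layers before $k'$. Conditionally on those layers, $\|D_{k'}W_{k'}z\|^2$ is a sum of $m$ independent subexponential variables. By the symmetry of each row, its mean is at most $\|z\|^2$. It therefore exceeds $(1+1/L)\|z\|^2$ with probability at most $e^{-cm/L^2}$.

For fixed unit vectors $z,z'$, apply this to all factors of $Q_{l,k}z$ except the last one, $W_l$. The Gaussian tail for that factor then gives
$$\mathbb P(|z'^\top Q_{l,k}z|>x)\le Le^{-cm/L^2}+2e^{-mx^2/16}.$$
Choose a $\frac14$-net of the unit sphere on each support of size $j$. These nets have at most $(9m)^j$ points in total. For $m'\le j\le c'm/(L^2\log m)$, with $c'$ small, it is therefore likely that all $j\times j$ submatrices have norm $O(\sqrt{j\log m/m})$. Taking $j=m'$ proves the second claim. For the largest allowed $j$, the matrix splits into $\tilde O(1)$ such blocks, which proves the first.

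(c) Given everything except $v$, the vector $u_l$ is centered Gaussian with covariance of norm $\tilde O(1)$. Also $f\sim\mathcal N(0,\|h_L\|^2)$.

(d) Fix $i,j$ and $l<L$, and let $P$ project onto the span of $h_{i,l},h_{j,l}$. The vectors $b_{i,l+1},b_{j,l+1}$ depend on $W_{l+1}$ only through $W_{l+1}P$. Let $Z$ be an independent copy of $W_{l+1}$, and put $\widetilde W=W_{l+1}(I-P)+ZP$. This matrix has independent $\mathcal N(0,2/m)$ entries and is independent of $(b_{i,l+1},b_{j,l+1},D_{i,l},D_{j,l})$. We have
$$u_{i,l}=\widetilde W^\top b_{i,l+1}+Pu_{i,l}-PZ^\top b_{i,l+1},$$
and likewise for $j$.

The projection $P$ has rank at most two and is independent of $v$ and $Z$. The last two terms therefore likely have norm $\tilde O(1)$. Bernstein's inequality over the columns of $\widetilde W$ gives
$$\langle b_{i,l},b_{j,l}\rangle=\frac2m\operatorname{tr}(D_{i,l}D_{j,l})\,\langle b_{i,l+1},b_{j,l+1}\rangle+\tilde O(\sqrt m).$$
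Similarly, $\langle b_{i,L},b_{j,L}\rangle=\operatorname{tr}(D_{i,L}D_{j,L})+\tilde O(\sqrt m)$. Substitute (5) and iterate. The factors $1-\theta_k/\pi$ lie in $[0,1]$, so the errors add. ∎

The next lemma is the form of semi gradient Lipschitzness that we need.

**Lemma 2 (Mixed versions).** *On the event of Lemma 1, the following hold for every sample.*

*(a) For $W',W''\in\mathcal B$, we have $\|h_l(W')-h_l\|=\tilde O(\omega)$. There are vectors $b_l^*$ with $\|b_l^*-b_l\|=\tilde O(m^{7/16})$ such that*
$$f(W'')-f(W')=\sum_l\big\langle b_l^*,\,(W_l''-W_l')\,h_{l-1}(W')\big\rangle .$$

*(b) If the forward and backward passes use any two elements of $\mathcal B$, then $\|\hat b_l\hat h_{l-1}^\top-J_l\|_F=\tilde O(m^{7/16})$.*

*Proof.* We first bound perturbed products. Let $\|E_l\|\le\omega$. Let $D_l^*=D_l+S_l$ be diagonal with entries in $[0,1]$, where $S_l$ has at most $m'$ nonzero entries. Define
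$$P^*_{l,k}=(W_l+E_l)D^*_{l-1}\cdots(W_{k+1}+E_{k+1})D_k^*,\qquad P_{l,k}=Q_{l,k}D_k,$$
with $P^*_{k,k}=P_{k,k}=I$. Telescoping gives
$$P^*_{l,k}=P_{l,k}+\sum_{j=k}^{l-1}\big(Q_{l,j}S_j+P_{l,j+1}E_{j+1}D_j^*\big)P^*_{j,k}.\tag{6}$$
Put $X=\max\|P^*_{l,k}\|$ and $Y=\max\|S_lP^*_{l,k}\|$. By (6) and Lemma 1(b),
$$X\le\tilde O(1)(1+Y+\omega X),\qquad Y\le\tilde O(1)(1+\omega X)+\tilde O(m^{-1/16})Y .$$
The second inequality gives $Y\le\tilde O(1)(1+\omega X)$. The first then gives $X=\tilde O(1)$.

Define $b_k^{*\top}=v^\top D_L^*P^*_{L,k}$. By (6),
$$(b_k^*-b_k)^\top=\sum_{j=k}^Lu_j^\top S_jP^*_{j,k}+\sum_{j=k}^{L-1}b_{j+1}^\top E_{j+1}D_j^*P^*_{j,k}.$$
Lemma 1(c) now yields
$$\|b_k^*-b_k\|=\tilde O(\sqrt{m'}+\omega\sqrt m)=\tilde O(m^{7/16}).\tag{7}$$

For two weight tuples $W',W''$, take $E_l=W''_l-W_l$. Let $D_l^*$ contain the divided differences of $\sigma$ between $g_l(W')$ and $g_l(W'')$, using the activation indicator where the two coincide. Unrolling the forward pass gives the exact identity
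$$g_l(W'')-g_l(W')=\sum_{k\le l}P^*_{l,k}(W_k''-W_k')h_{k-1}(W').\tag{8}$$

First take $W'=W(0)$. We show by induction on $l$ that at most $m'/2$ activation indicators change in each layer. The right side of (8) involves only the masks before layer $l$, so its norm is $\tilde O(\omega)$. By Lemma 1(a), the number of changes in layer $l$ is at most
$$m'/4+\tilde O(\omega^2m^{5/4})=m'/4+\tilde O(m^{17/20})\le m'/2 .$$
This completes the induction and also proves the bound on $h_l$.

For general $W',W''\in\mathcal B$, each $D_l^*$ therefore differs from $D_l$ in at most $m'$ entries. Multiply (8), for $l=L$, by $v^\top D_L^*$ and use (7). This proves (a).

For (b), apply (7) with the masks of the forward pass and the weights of the backward pass. Then use $\|\hat h_{l-1}-h_{l-1}\|=\tilde O(\omega)$. ∎

Write $M_l(t)=F_l(W_l(t))\circ U_l(t)+G_l(W_l(t))\circ|U_l(t)|$.

**Lemma 3 (Cancellation of asymmetry).** *On a likely event that depends only on the initialization and the devices, the following holds. If $W(0),\dots,W(t)\in\mathcal B$, then for all $j,l$,*
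$$\|M_l(t)\|_F=\tilde O(m^{-1/2})|\rho_t|,\qquad \langle J_{j,l},M_l(t)\rangle=-\frac\gamma L\rho_t\Theta^l_{ji_t}+\tilde O(m^{-1/16})|\rho_t| .$$

*Proof.* Fix $i,j,l$ and omit the layer indices. Let $F,G$ be the response matrices at initialization.

Given the earlier layers, the entries of $F$ are independent, bounded by $\Lambda$, and have mean one. Also $\|h_i\circ h_j\|=\tilde O(m^{-1/2})$. By Hoeffding's inequality, it is likely that every entry of $F(h_i\circ h_j)$ equals $\langle h_i,h_j\rangle+\tilde O(m^{-1/2})$. By Lemma 1(c,d),
$$\langle J_j,F\circ J_i\rangle=(b_i\circ b_j)^\top F(h_i\circ h_j)=\frac m2\Theta^l_{ij}+\tilde O(m^{3/4}).\tag{9}$$

Next condition on everything except $v$, and consider
$$\Psi(v)=\langle J_j,G\circ|J_i|\rangle=(|b_i|\circ b_j)^\top G(h_i\circ h_j).$$
The entries of $G(h_i\circ h_j)$ are $\tilde O(1)$. The vectors $b_i,b_j$ are linear functions of $v$ with operator norm $\tilde O(1)$. Thus $\Psi$ is odd, positively homogeneous of degree two, and $\tilde O(1)$-Lipschitz on the unit sphere.

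A mean-zero 1-Lipschitz function of a uniform point of that sphere exceeds $x/\sqrt m$ in absolute value with probability at most $2e^{-cx^2}$ [18, Theorem 5.1.4]. Since $\|v\|^2=\tilde O(m)$, it is likely that
$$\langle J_j,G\circ|J_i|\rangle=\tilde O(\sqrt m).\tag{10}$$

Finally let $i=i_t$. In $\mathcal B$, each response matrix changes by at most $\Lambda\sqrt m\,\|W_l(t)-W_l\|_F\le\Lambda m\omega$ in Frobenius norm. The entries of $J_i$ are $\tilde O(m^{-1/2})$. Together with Lemma 2(b), this gives
$$\big\|M_l(t)+\eta\rho_tF\circ J_i-\eta|\rho_t|\,G\circ|J_i|\big\|_F\le\eta|\rho_t|\,\tilde O(m^{7/16}+\omega\sqrt m).$$
Both claims follow from (9), (10), $\|J_j\|_F=\tilde O(\sqrt m)$ and $\eta=2\gamma/(mL)$. ∎

**Lemma 4 (Smallest eigenvalue).** *For $i\ne j$ we have $\theta_0\in[\phi/\sqrt2,\pi/2]$. From any starting angle in $(0,\pi/2]$,*
$$c\le\frac1{\theta_{k+1}}-\frac1{\theta_k}=\frac1{3\pi}+O(\theta_k).\tag{11}$$
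*Moreover, (1) holds.*

*Proof.* The function $\kappa$ is convex and nonnegative, with $\kappa(-1)=0$ and $\kappa(1)=1$. Hence $0\le\cos\theta_0\le(1+x_i^\top x_j)/2\le1-\phi^2/4$, which gives the first claim.

We have $\cos\theta_{k+1}-\cos\theta_k=(\sin\theta_k-\theta_k\cos\theta_k)/\pi>0$. Taylor expansion gives $\theta_{k+1}=\theta_k-\theta_k^2/(3\pi)+O(\theta_k^3)$. The difference in (11) thus extends to a continuous positive function on $[0,\pi/2]$, and (11) follows.

For (1) we use entrywise powers, as in [15]. Both $\kappa$ and $\kappa'(x)=\frac12+\frac1\pi\arcsin x$ have nonnegative Taylor coefficients, and $\kappa'(\cos\theta)=1-\theta/\pi$. Therefore
$$\Theta=\sum_{k\ge0}\beta_k\Sigma^{\circ k},\qquad \Sigma_{ij}=\kappa(x_i^\top x_j),\qquad \beta_k\ge0,\qquad\sum_k\beta_k=1 .$$
All these powers are positive semidefinite. For $k\ge k_*=4\log(2n)/\phi^2$, their off-diagonal entries are at most $1/(2n)$, so $\Sigma^{\circ k}\succeq I/2$. Thus $\lambda\ge\frac12\sum_{k\ge k_*}\beta_k$.

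To bound this tail, start the angle recursion from a test angle $\theta\le1/L$. By (11), $\theta_k\ge c\theta$ for $k\le L$. For at least half of the layers, the product defining $\Theta^l$ has at least $L/2$ factors. Hence
$$cL\theta\le1-\sum_k\beta_k\cos^k\theta\le\frac{k_*\theta^2}2+\sum_{k\ge k_*}\beta_k .$$
Taking $\theta=\min\{1/L,cL/k_*\}$ proves (1). ∎

We now study (3) on its own. Let $(\mathcal F_t)$ be a filtration such that $i_t$ is uniform, independent of $\mathcal F_t$, and $\mathcal F_{t+1}$-measurable. Call a process *admissible* if:

- it satisfies (3) and (4) for all $t$, with $\alpha=\tilde O(m^{-1/16})$;
- $r_0$ is deterministic, and $r_t,\hat r_t$ are $\mathcal F_t$-measurable.

For such a process, $\mathbb E\rho_t^2=\mathbb E\|\hat r_t\|_n^2$. For a horizon $T$, define
$$a=\frac{\gamma\lambda}{2n},\qquad \|x\|_T^2=\sum_{t=0}^Te^{at}\,\mathbb E\|x_t\|_n^2,$$
using absolute values for scalar sequences. In both Theorems 1 and 2, $a\tau\le1$ and $\gamma\le\frac12$.

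Let $\mathcal E$ denote any quantity of the form $\tilde O(\alpha)\|\rho\|_T+\tilde O(\zeta)e^{aT/2}$. By (4), $\|\xi\|_T+\|\chi\|_T\le\mathcal E$. For an $n\times n$ matrix $B$, let $\nu(B)$ be its largest absolute row or column sum, divided by $n$.

**Lemma 5 (Missing updates).** *For an admissible process and a deterministic matrix $B$ with entries $O(1)$,*
$$\|Bs_{\cdot,l}\|_T\le C(1+\tau\nu(B))\|\rho\|_T .$$

*Proof.* Write $\nu=\nu(B)$. Then $\|B\|\le n\nu$ and $\|Be_i\|_n^2\le C\nu$. The vector $\rho_te_{i_t}$ equals $\hat r_t/n$ plus a martingale difference. Apply Cauchy–Schwarz to the first parts and orthogonality to the second parts:
$$\mathbb E\|Bs_{t,l}\|_n^2\le2(\tau\nu^2+C\nu)\sum_{t'=t-\tau}^{t-1}\mathbb E\rho_{t'}^2 .$$
Multiply by $e^{at}$ and sum over $t$. Each $t'$ occurs at most $\tau$ times, with $e^{a(t-t')}\le e$. ∎

**Lemma 6 (Energy).** *Let $\Pi$ be a deterministic projection that is orthogonal for the inner product $\langle x,y\rangle_*=x^\top(\gamma\Theta)^{-1}y$. Every admissible process satisfies*
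$$\|\rho\|_T\le a^{-1/2}\|r_0\|_n+\sqrt2\,\|\hat r-\Pi r\|_T+\mathcal E .$$

*Proof.* Put $\Phi_t=\|\Pi r_t\|_*^2$, and note that $\|x\|_*^2\le\|x\|_n^2/(2a)$. Since $\Theta_{ii}=1$, with $i=i_t$ we have
$$\begin{aligned}\|\Pi(r_t-\gamma\rho_t\Theta e_i)\|_*^2&\le\Phi_t-2\rho_t(\Pi r_t)_i+\gamma\rho_t^2\\&=\Phi_t-(\Pi r_t)_i^2-(1-\gamma)\rho_t^2+(\hat r_t-\Pi r_t)_i^2 .\end{aligned}$$
Moreover, $\mathbb E[(\Pi r_t)_i^2\mid\mathcal F_t]\ge2a\Phi_t$. To include $\xi_t$, use $\|x+y\|_*^2\le e^a(\|x\|_*^2+\|y\|_*^2/a)$. This gives
$$e^{-a}\mathbb E\Phi_{t+1}\le e^{-2a}\mathbb E\Phi_t-\tfrac12\mathbb E\rho_t^2+\mathbb E\|\hat r_t-\Pi r_t\|_n^2+\frac{\mathbb E\|\xi_t\|_n^2}{2a^2}.$$
Multiply by $e^{at}$ and sum from $0$ to $T$. The potentials telescope, and $\Phi_0\le\|r_0\|_n^2/(2a)$. Since $1/a=\tilde O(1)$ by (1), taking square roots proves the claim. ∎

### A.2 Proof of Theorem 1

**Step 1: Reduction to a delay equation.** Fix an initialization and devices for which Lemmas 1–3 hold. Let $\mathcal F_t$ be the history before $i_t$ is drawn. Put $R=m^{1/32}$ and
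$$\mathcal G_t=\Big\{\sum_{t'<t}|\rho_{t'}|\le R\Big\}\in\mathcal F_t .$$
On $\mathcal G_t$, induction with Lemma 3 shows that every layer has moved by at most $\tilde O(Rm^{-1/2})\le\omega$ up to time $t$. Hence $W(0),\dots,W(t)$, and all layerwise mixtures of them, lie in $\mathcal B$.

Define $\xi_t$ and $\chi_t$ as the remainders in (3). Apply Lemma 2(a) to the pair $W(t),W(t+1)$, and to the pair formed by the forward weights and $W(t)$. In both cases the difference in layer $l$ is a sum of updates $M_l(t')$. For the sample $x_j$,
$$\|b_l^*h_{l-1}(W')^\top-J_{j,l}\|_F=\tilde O(m^{7/16}).$$
By Lemma 3, each such update therefore contributes
$$-\frac\gamma L\rho_{t'}\Theta^l_{ji_{t'}}+\tilde O(m^{-1/16})|\rho_{t'}|$$
to the difference of the predictions. Thus (4) holds with $\zeta=0$: for $\chi_t$ on $\mathcal G_t$, and for $\xi_t$ on $\mathcal G_{t+1}$.

Define an auxiliary process $(r_t',\hat r'_t,\rho_t')$ by (3), with the same $r_0$ and the same samples, but with errors $\xi_t1_{\mathcal G_{t+1}}$ and $\chi_t1_{\mathcal G_t}$. The events $\mathcal G_t$ decrease with $t$. Hence on $\mathcal G_t$ the two processes agree through time $t$, including $\rho_t'=\rho_t$. The auxiliary process is therefore admissible.

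**Step 2: Linear convergence of the residual.** For any admissible process, $\nu(\Theta^l)\le1$ and Lemma 5 give
$$\|\hat r-r\|_T\le C\gamma(1+\tau)\|\rho\|_T+\mathcal E.\tag{12}$$
Apply Lemma 6 with $\Pi=I$. Since $\gamma(1+\tau)\le c$, all multiples of $\|\rho\|_T$ can be absorbed on the left. We obtain
$$\|\rho\|_T\le Ca^{-1}\|r_0\|_n+\tilde O(\zeta)e^{aT/2}.\tag{13}$$
From here on we use only (12), (13) and $a\tau\le1$. Since $\|\hat r\|_T=\|\rho\|_T$, they imply
$$\|r\|_T+\|\rho\|_T\le Ca^{-2}\|r_0\|_n+\tilde O(\zeta)e^{aT/2}.\tag{14}$$

**Step 3: Boundedness of the iterates.** Apply (14) to the auxiliary process, with $\zeta=0$ and $T\to\infty$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{t\ge0}e^{at}\big(\|r_t'\|_n^2+\rho_t'^2\big)\le\frac C\delta a^{-4}\|r_0\|_n^2=\tilde O(1).\tag{15}$$
Cauchy–Schwarz then gives $\sum_t|\rho_t'|=\tilde O(1)\le R$. By induction every $\mathcal G_t$ holds, so the two processes coincide. Since $\mathcal L(W(t))=\frac12\|r_t\|_n^2$, inequality (15) implies (2). ∎

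## Appendix B. Proof of Theorem 2 (Pipeline Schedule)

Let $c_1$ be the constant in the step-size condition of Theorem 1. If $\gamma L\le c_1$, that theorem applies. We therefore assume $\gamma L>c_1$.

### B.1 Proof of Technical Lemmas

Write
$$\Theta^l=(l/L)^3\,\mathbf 1\mathbf 1^\top+B^l,\qquad \nu_l=\nu(B^l),\qquad \bar\nu=\frac1L\sum_l\nu_l .$$

**Lemma 7 (Cubic profile).** $L\bar\nu\le C\Gamma$.

*Proof.* Fix $i\ne j$ and put $k_0=1/\phi+\log(2L)$. The lower bound in (11) gives $\theta_k\le C/(k+1)$. Summing (11) then gives $3\pi/\theta_k=k+O(k_0)$ for $k\le L$.

Let $l\ge Ck_0$, with $C$ large. For $l-1\le k<L$, we get $\log(1-\theta_k/\pi)=-3/k+O(k_0/k^2)$. Also $\cos\theta_{l-1}=1+O(l^{-2})$. Therefore
$$\Theta^l_{ij}=(l/L)^3\big(1+O(k_0/l)\big)=(l/L)^3+O(k_0/L).$$
For these layers, $\nu_l\le Ck_0/L+1/n$, where the last term accounts for the diagonal. For the remaining $O(k_0)$ layers, $\nu_l\le1$. Summing over $l$ proves the claim. ∎

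The generating function of the profile, and the characteristic polynomial of the mean residual, are
$$K(z)=\frac1L\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)^3z^j,\qquad V(z)=1-z+\gamma zK(z).$$

**Lemma 8 (Stability of the mean).** *There is an absolute constant $c_2>0$ with the following property. Let $\gamma L>c_1$, let $\gamma$ be below a sufficiently small constant, and put $\varrho=e^{c_2/L}$. Then*

*(a) $|V(z)|\ge c/L$ for all $|z|\le\varrho$;*

*(b) the average of $|\gamma zK(z)/V(z)|^2$ over the circle $|z|=\varrho$ is at most $C\gamma$.*

*Proof.* **The continuous profile.** Consider the entire function
$$H(p)=\int_0^1(1-u)^3e^{-pu}\,du=\frac1p-\frac3{p^2}+\frac6{p^3}-\frac{6(1-e^{-p})}{p^4}.$$
We have $H(0)=\frac14$, and for real $y\ne0$,
$$\operatorname{Re}H(\mathrm iy)=\frac3{y^2}-\frac{6(1-\cos y)}{y^4}>0 .$$
This is asymptotic to $3/y^2$, so it is at least $c/(1+y^2)$ for all real $y$.

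The function $H(p)-c/(1+p)$ tends to zero at infinity in the right half-plane. By the minimum principle, its real part is nonnegative there. Also $|H'(p)|\le C/(1+|p|^2)$ for $-1\le\operatorname{Re}p\le0$. Hence there is $c_3>0$ such that, for all sufficiently small $c_2$,
$$\operatorname{Re}H(p)\ge\frac{c_3}{1+|p|^2}\qquad\text{whenever }\operatorname{Re}p\ge-c_2 .\tag{16}$$

We take $c_2\le\frac12$, so that $\varrho\le2$. For $|z|\le\varrho$ we have $|K(z)|\le e$, and summation by parts gives $|(1-z)K(z)|\le(1+e)/L$. Thus
$$|K(z)|\le\frac7{1+L|1-z|}.\tag{17}$$
Put $C_1=\max\{28,1/c_1\}$ and $h=\sqrt{C_1\gamma/L}$. Then $1/L\le h\le C_1\gamma$. We split the disc $|z|\le\varrho$ at distance $h$ from $1$.

**Far region, $|1-z|\ge h$.** By (17), $|\gamma zK|\le14\gamma/(L|1-z|)\le|1-z|/2$. Therefore
$$|V(z)|\ge|1-z|/2\ge1/(2L).\tag{18}$$

**Near region, $|1-z|<h$.** Write $z=e^{-s}$ with $|s|\le2|1-z|$, and put $p=Ls$. Then $\operatorname{Re}p\ge-c_2$ and $1+|p|^2\le5C_1\gamma L$.

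In the integral defining $H$, replace $(1-u)^3$ on each interval $[j/L,(j+1)/L]$ by its left endpoint value. This gives
$$H(p)=K(z)\frac{1-e^{-s}}s+O(1/L)=K(z)+O(1/L),$$
where the last step uses $|sK(z)|\le14/L$. Let $E(z)=V(z)/z=e^s-1+\gamma K(z)$. By (16) and $|s|^2\le4C_1\gamma/L$,
$$\operatorname{Re}E\ge\frac{c_3\gamma}{1+|p|^2}-\frac{c_2+C\gamma}L .$$
The first term is at least $c_3/(5C_1L)$. For small $c_2$ and $\gamma$, it is at least twice the second. Using (17), we conclude that
$$\operatorname{Re}E\ge\frac{c_3\gamma}{2(1+|p|^2)}\ge c\Big(\frac1L+\gamma|K|^2\Big).\tag{19}$$
Together, (18) and (19) prove (a).

**The average over the circle.** All integrals are over the angle on $|z|=\varrho$. By (a), the function $1/E=z/V$ is holomorphic on the closed disc. It vanishes at zero, so $\int\operatorname{Re}(1/E)=0$. By (19),
$$\int_{\rm near}\Big|\frac{\gamma K}E\Big|^2\le C\gamma\int_{\rm near}\operatorname{Re}\frac1E=C\gamma\int_{\rm far}\frac{-\operatorname{Re}E}{|E|^2}.\tag{20}$$
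On the far arc, $|E|\ge|1-z|/4$ and
$$-\operatorname{Re}E\le\frac{|1-z|^2+|z|^2-1}{2|z|^2}+\gamma|K|\le C\Big(|1-z|^2+\frac1L+\frac\gamma{L|1-z|}\Big).$$
For $k=2,3,4$ we have $\int_{\rm far}|1-z|^{-k}\le Ch^{1-k}$. The last integral in (20) is therefore at most
$$C\Big(1+\frac1{Lh}+\frac\gamma{Lh^2}\Big)\le C .$$
Finally, (17) and (18) give $\int_{\rm far}|\gamma K/E|^2\le C\gamma^2/(L^2h^3)\le Ch\le C\gamma$. This proves (b). ∎

### B.2 Proof of Theorem 2

It suffices to prove (13) for every admissible process with $\tau_l=L-l$. The rest of Section A.2 then applies unchanged.

By Lemma 7, $\gamma L\bar\nu\le C\gamma\Gamma$. Also $\bar\nu\le\gamma L\bar\nu/c_1$ and $aL\le\gamma\Gamma$. Choosing the constant in Theorem 2 small thus makes each of $\gamma$, $\gamma L\bar\nu$, $\bar\nu$ and $aL$ as small as needed.

**Step 1: Projecting out the mean.** Define
$$w=\frac{n\,\Theta\mathbf 1}{\mathbf 1^\top\Theta\mathbf 1},\qquad \Pi=I-\frac{w\mathbf 1^\top}n,\qquad \bar r_t=\frac{\mathbf 1^\top\hat r_t}n .$$
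The projection $\Pi$ has range $\mathbf 1^\perp$ and kernel spanned by $\Theta\mathbf 1$. It is therefore orthogonal for $\langle\cdot,\cdot\rangle_*$.

Every entry of $\Theta\mathbf 1/n$ is within $\bar\nu$ of $\frac1L\sum_l(l/L)^3\ge\frac14$. Hence $\|w-\mathbf 1\|_\infty\le16\bar\nu$ and $\|\Pi\|\le C$. The matrix
$$\Pi\Theta^l=(l/L)^3(\mathbf 1-w)\mathbf 1^\top+B^l-w\mathbf 1^\top B^l/n$$
has bounded entries and satisfies $\nu(\Pi\Theta^l)\le C(\bar\nu+\nu_l)$.

We have $\hat r_t-\Pi r_t=\Pi(\hat r_t-r_t)+\bar r_tw$. By (3) and Lemma 5,
$$\|\hat r-\Pi r\|_T\le C\gamma(1+L\bar\nu)\|\rho\|_T+C\|\bar r\|_T+\mathcal E.\tag{21}$$

**Step 2: Bounding the mean.** Subtracting consecutive instances of (3) gives
$$\hat r_{t+1}=\hat r_t-\frac\gamma L\sum_l\rho_{t-L+l}\,\Theta^le_{i_{t-L+l}}+\xi_t+\chi_{t+1}-\chi_t .$$
Average the coordinates and set $j=L-l$. We obtain
$$\bar r_{t+1}=\bar r_t-\frac\gamma L\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)^3\rho_{t-j}+d_{t+1},$$
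where
$$|d_{t+1}|\le\frac\gamma L\sum_l\nu_l|\rho_{t-L+l}|+\|\xi_t\|_n+\|\chi_{t+1}\|_n+\|\chi_t\|_n .$$
Put $d_0=\bar r_0$. Since $aL\le1$,
$$\|d\|_T\le\|r_0\|_n+C\gamma\bar\nu\|\rho\|_T+\mathcal E .$$

The sequence $\mu_t=\rho_t-\bar r_t$ consists of martingale differences, and $\mathbb E\mu_t^2\le\mathbb E\rho_t^2$. In formal power series, the recursion reads
$$\sum_t\bar r_tz^t=\frac1{V(z)}\sum_td_tz^t-\frac{\gamma zK(z)}{V(z)}\sum_t\mu_tz^t .$$
The coefficients up to time $T$ depend only on the inputs up to time $T$. Also $e^{a/2}\le\varrho$.

By Parseval's identity on $|z|=e^{a/2}$ and Lemma 8(a), the first term has weighted norm at most $CL\|d\|_T$.

For the second term, write $\gamma zK/V=\sum_j\psi_jz^j$. By orthogonality of the $\mu_t$ and Lemma 8(b), its squared weighted norm is at most
$$\Big(\sum_j\psi_j^2e^{aj}\Big)\|\rho\|_T^2\le\Big(\sum_j\psi_j^2\varrho^{2j}\Big)\|\rho\|_T^2\le C\gamma\|\rho\|_T^2 .$$
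Therefore
$$\|\bar r\|_T\le CL\|r_0\|_n+C(\sqrt\gamma+\gamma L\bar\nu)\|\rho\|_T+\mathcal E.\tag{22}$$

**Step 3: Closing the estimate.** Insert (21) and (22) into Lemma 6:
$$\|\rho\|_T\le C(a^{-1/2}+L)\|r_0\|_n+C(\sqrt\gamma+\gamma L\bar\nu)\|\rho\|_T+\mathcal E .$$
The total coefficient of $\|\rho\|_T$ on the right, including the one in $\mathcal E$, is at most $\frac12$. Since $L\le1/a$, this proves (13). ∎

## Appendix C. Proof of Theorem 3 (Coarse Pulses)

In this appendix, $N+T$ replaces $N$ in the notation $\tilde O$. We fix an initialization and devices for which Lemmas 1–3 hold, and keep $R=m^{1/32}$.

### C.1 Proof of Technical Lemma

Rounding never reverses the sign of an entry. The realized update is therefore $M_l(t)+\Xi_l(t)$, where, given the past and $i_t$, the entries of $\Xi_l(t)$ are independent and centered. They satisfy
$$|\Xi_{pp'}|=\tilde O(m^{-1/2}),\qquad \operatorname{Var}\Xi_{pp'}=\tilde O(m^{-1/2})|U_{pp'}| .$$
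Call step $t$ *regular* if $W(0),\dots,W(t)\in\mathcal B$ and $\sum_{t'\le t}|\rho_{t'}|\le R$. This is known before the rounding at step $t$. Let $Z_l(t)$ be the sum of $\Xi_l(t')$ over the regular steps $t'<t$.

**Lemma 9 (Rounding noise).** *It is likely that for all $t,j,l$,*
$$\|Z_l(t)\|=\tilde O(\sqrt R\,m^{-1/4}),\qquad \|Z_l(t)h_{j,l-1}\|+|\langle J_{j,l},Z_l(t)\rangle|=\tilde O(\sqrt{R/m}).\tag{23}$$

*Proof.* We use the rectangular Freedman inequality [17, Corollary 1.3]. Let $X_k$ be $d_1\times d_2$ martingale differences with $\|X_k\|\le b$. Suppose that $\sum_k\mathbb E_{k-1}X_kX_k^\top$ and $\sum_k\mathbb E_{k-1}X_k^\top X_k$ have norm at most $\varsigma^2$. Then some partial sum has norm at least $x$ with probability at most
$$(d_1+d_2)\exp\Big(-\frac{x^2/2}{\varsigma^2+bx/3}\Big).$$

At a regular step, Lemma 2(b) gives $\|U_l(t)\|_F=\tilde O(m^{-1/2})|\rho_t|$. Each absolute row or column sum of $U_l(t)$ is thus $\tilde O(|\rho_t|)$, and the sum of all absolute entries is $\tilde O(\sqrt m\,|\rho_t|)$. Over all regular steps, the variances in one row or column sum to $\tilde O(Rm^{-1/2})$, and all variances together sum to $\tilde O(R)$.

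Reveal the entries one at a time. For $Z_l$, take $b=\tilde O(m^{-1/2})$ and $\varsigma^2=\tilde O(Rm^{-1/2})$. The entries of $h_{j,l-1}$ and $J_{j,l}$ are $\tilde O(m^{-1/2})$. For the other two martingales we may therefore take $b=\tilde O(1/m)$ and $\varsigma^2=\tilde O(R/m)$. ∎

### C.2 Proof of Theorem 3

**Step 1: Reduction to a delay equation.** Let $\mathcal G_t$ be the event that $\sum_{t'<t}|\rho_{t'}|\le R$ and that (23) holds through time $t$. On this event, induction shows that all earlier steps are regular, because each layer has moved by at most
$$\tilde O(Rm^{-1/2}+\sqrt R\,m^{-1/4})=\tilde O(m^{-15/64})\le\omega .$$

Take any times $t_1,\dots,t_L\le t$. Apply Lemma 2(a) with $W'=W(0)$ and $W''_l=W_l(t_l)$. By (23), the rounding noise in layer $l$ contributes
$$\langle J_{j,l},Z_l(t_l)\rangle+\langle b_l^*-b_{j,l},\,Z_l(t_l)h_{j,l-1}\rangle=\tilde O(\sqrt R\,m^{-1/16})$$
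to the prediction at $x_j$. Treating the updates $M_l$ as in Section A.2, we get
$$f(W'';x_j)=f(W(0);x_j)-\frac\gamma L\sum_l\sum_{t'<t_l}\rho_{t'}\Theta^l_{ji_{t'}}+\tilde O(Rm^{-1/16}).$$
Subtracting two such expansions gives (3) and (4) with $\alpha=0$ and $\zeta=\tilde O(m^{-1/32})$. As before, this holds on $\mathcal G_t$ for $\chi_t$ and on $\mathcal G_{t+1}$ for $\xi_t$. Define the admissible auxiliary process as in Section A.2.

**Step 2: Linear convergence of the residual.** Inequality (14) holds under the hypotheses of either Theorem 1 or Theorem 2. Applying it with horizon $t$ gives
$$\mathbb E\|r_t'\|_n^2+\mathbb E\rho_t'^2\le Ca^{-4}e^{-at}\|r_0\|_n^2+\tilde O(m^{-1/16}).\tag{24}$$

**Step 3: Boundedness of the iterates.** By (24), $\mathbb E\sum_{t\le T}|\rho_t'|=\tilde O(1)$. This sum therefore exceeds $R$ with probability at most $\delta/4$. If it does not, and if (23) holds, then by induction the two processes coincide through time $T$.

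By Markov's inequality and (24), with probability at least $1-\delta/4$,
$$\|r_T'\|_n^2\le\frac C\delta a^{-4}e^{-aT}\|r_0\|_n^2+m^{-1/20}.$$
A union bound over these events and the likely events completes the proof. ∎
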